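# Sharp Learning Curves for Temporal Difference Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning curve of phased temporal difference (TD) updates on each individual Markov decision process. The results cover TD($k$), TD($\lambda$), any schedule of these parameters, and any constant learning rate. We first prove a Bernstein inequality whose leading term is the exact variance of the TD estimate. We then show that the maximum error over states is close in distribution to that of a Gaussian vector with the same, explicitly computable, mean and covariance. This gives matching upper and lower bounds with leading constant one. The remainder terms contain no factor of the horizon $1/(1-\gamma)$, a guarantee that is false for the linearized covariance used in earlier analyses. As applications, we find the sharp bias-variance trade-off on a family of chains, prove that a schedule can beat every fixed $k$ by a polynomial factor, and show that increasing $k$ can reduce the asymptotic error by a polynomial factor.

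## 1 Introduction

A TD algorithm evaluates a policy by combining a stretch of observed rewards with its own current prediction of the remaining return. Long stretches erase a poor initial prediction quickly, but admit more noise. Kearns and Singh [10] quantified this for *phased* updates, which use $n$ fresh trajectories from every state in each phase. Starting from error 1, their bound on the maximum error after $t$ phases of TD($k$) is

$$\Delta_t\le \gamma^{kt}+\frac{1-\gamma^{kt}}{1-\gamma}\sqrt{\frac{3\log(k/\delta)}{n}},\tag{1}$$

and they give an analogue for TD($\lambda$). This bound is the same for every MDP, and it comes with no lower bound. It therefore cannot tell us whether one value of $k$ really is better than another. Pan and Schölkopf [14] also observe that the recurrence behind (1) omits the sampling error of the bootstrap state.

Later work has gone in three directions. Write $H=1/(1-\gamma)$.

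- **Worst-case rates.** One-step TD attains the minimax sample complexity $H^3/\varepsilon^2$ per state, up to logarithms [13]. Peng [15] extends this to a single trajectory, and Chen et al. [4] give upper bounds for multi-step updates.
- **Second moments.** Singh and Dayan [16] derived exact recurrences for the mean and covariance of TD estimates. Pan and Schölkopf [14] show that the limiting variance of phased TD($k$) is at most that of Monte Carlo. These results do not give sharp control of the maximum over many states.
- **Instance-dependent leading terms.** Khamaru et al. [11] obtain the locally minimax rate, up to logarithms, for a variance-reduced algorithm above a sample size polynomial in $H$. For ordinary constant-rate iterations, tail bounds and Gaussian approximations are known in terms of the covariance of a *linearized* recursion [6, 19, 20]. Their remainders depend on the stability of the recursion, which here means on $H$.

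We show that the exact mean and covariance determine the whole learning curve, with no such dependence on $H$. Our contributions are:

1. A tail bound with the exact bias, the exact variance and the Gaussian leading constant, valid for all $n$, $t$ and $\gamma$ (Theorem 1).
2. A matching two-sided approximation of the distribution of $\Delta_t$ (Theorem 2). For a fixed backup rule and well-scaled TD errors, it is accurate once $n$ is polylogarithmic in the number of states, however long the horizon (Corollary 3).
3. An example in which the linearized covariance gives the wrong order for $n\ll H$, so that no analysis based on it can give these guarantees.
4. A test of the predictions of [10] against the true error. Schedules can help by a polynomial factor, but the asymptotic error need not increase with $k$.

Several of our tools are borrowed. Revealing the data backward in time is the device of Tarrès and Yao [18]. Peng [15] uses it for TD, and converts a bound on expected quadratic variation into an exponential tail. Second moments are commonly represented by two walkers in one random environment [1]. Our Gaussian comparison uses Lindeberg's method with the soft maximum, as in [5]; see [2, 17] for martingale versions. The main new step is Lemma 4, which shows that the quadratic variation of TD concentrates like an average of order $n$ independent terms, regardless of the number of phases.

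## 2 Technical Preliminaries

Fix a policy in an MDP with $N$ states, rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. Let $P$ be the induced transition matrix and $V$ the value function. We write $\|\cdot\|$ for the maximum norm and $\mathrm{sp}(f)=\max f-\min f$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

Along a trajectory $\tau=(s_0,r_0,s_1,r_1,\dots)$, the TD errors $d_j=r_j+\gamma V(s_{j+1})-V(s_j)$ are martingale differences. Let $\varphi(x)=\mathrm{Var}(d_0\mid s_0=x)$. Let $B$ be the least almost sure bound on $|d_0|$ over all start states, so that $B\le 2+\gamma\,\mathrm{sp}(V)\le 2H$.

**The updates.** Fix a learning rate $\alpha\in(0,1]$ and an integer $n\ge1$. For each phase $u$, fix a probability vector $(w_{u,k})_{k\ge0}$ with $w_{u,0}=1-\alpha$, and put

$$Y_u(f,\tau)=\sum_{k\ge0}w_{u,k}\big(r_0+\dots+\gamma^{k-1}r_{k-1}+\gamma^kf(s_k)\big).$$

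The trajectories $\tau_{u,x,i}$ are independent, and $\tau_{u,x,i}$ starts at $x$. From a deterministic $\hat V_0$, the algorithm computes

$$\hat V_u(x)=\frac1n\sum_{i=1}^nY_u(\hat V_{u-1},\tau_{u,x,i}).$$

Its error is $\Delta_u=\|\hat V_u-V\|$. TD($k$) has $w_{u,k}=\alpha$, and TD($\lambda$) has $w_{u,k}=\alpha(1-\lambda)\lambda^{k-1}$ for $k\ge1$. The setting of [10] is $\alpha=1$, and standard synchronous TD is $n=1$. We write $\kappa=\alpha/n$.

**Bias and variance.** Define

$$\hat A_u(x,y)=\frac1n\sum_{i=1}^n\sum_{k\ge0} w_{u,k}\gamma^k\,\mathbf 1[s_k(\tau_{u,x,i})=y],\qquad A_u=\mathbf E\hat A_u=\sum_{k\ge0}w_{u,k}\gamma^kP^k.$$

Both matrices have row sums $\beta_u=\sum_kw_{u,k}\gamma^k$. Let $b_u=\mathbf E\hat V_u-V$ and $C_u=\mathrm{Cov}(\hat V_u)$. Then $b_u=A_ub_{u-1}$, and

$$\hat V_u-\mathbf E\hat V_u=\hat A_u(\hat V_{u-1}-\mathbf E\hat V_{u-1})+\Big(\frac1n\sum_i\bar Y_{u,x,i}\Big)_x,\tag{2}$$

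where $\bar Y_{u,x,i}$ is $Y_u(V+b_{u-1},\tau_{u,x,i})$ minus its mean. Let $\varphi_u(x)=\mathrm{Var}\,\bar Y_{u,x,i}$. Since $\hat V_{u-1}$ is independent of phase $u$,

$$C_u=\mathbf E\big[\hat A_uC_{u-1}\hat A_u^\top\big]+\tfrac1n\,\mathrm{diag}(\varphi_u),\qquad C_0=0.\tag{3}$$

This is a phased counterpart of the recurrences in [16], and it is explicit. For TD($k$) with $\alpha=1$, the expectation equals $A_uC_{u-1}A_u^\top$ off the diagonal, and its $(x,x)$ entry is

$$\Big(1-\frac1n\Big)(A_uC_{u-1}A_u^\top)(x,x)+\frac{\gamma^{2k}}n\sum_yP^k(x,y)C_{u-1}(y,y).$$

The *linearized* covariance is obtained by replacing $\hat A_u$ with $A_u$ in (3).

Fix a final phase $t$, and let $m_u=\beta_{u+1}\cdots\beta_t$. Then $\|b_t\|\le m_0\Delta_0$, and $m_0=\gamma^{kt}$ for TD($k$) with $\alpha=1$. Put

$$\sigma^2=\max_sC_t(s,s),\qquad v=\max_{u\le t,\,x}m_u^2C_u(x,x),$$

$$\omega_0=\max_{u\le t,\,x}\frac{m_u\sqrt{\varphi_u(x)}}n+\kappa\big(B+m_0\,\mathrm{sp}(b_0)\big),\qquad \omega=\omega_0+\sqrt{\kappa v}.$$

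The quantities $v$ and $\omega$ enter only remainder terms. Corollary 3 simplifies them.

**Two probabilistic tools.** Say that a centered random variable $X$ *has scale $c$* if

$$\log\mathbf Ee^{\theta X}\le\frac{\theta^2\,\mathrm{Var}X}{2(1-c|\theta|)}\qquad\text{for }|\theta|<1/c.$$

We use three standard facts [3, Ch. 2].

- A centered variable bounded by $c$ has scale $c$.
- Scale $c$ implies $\Pr(|X|>\sqrt{2L\,\mathrm{Var}X}+cL)\le2e^{-L}$.
- For $N$ variables of scale $c$ and variance at most $\sigma^2$, the expected maximum modulus is at most $\sigma\sqrt{2\log 2N}+c\log2N$.

**Lemma 1** *(Khas'minskii [12]) Let $S=\sum_ja_j$ be a finite sum of nonnegative variables adapted to a filtration $(\mathcal G_j)$. Suppose $\mathbf E[\sum_{i\ge j}a_i\mid\mathcal G_j]\le\eta$ for all $j$. Then $\mathbf ES^p\le p!\,\eta^{p-1}\mathbf ES$ for integers $p\ge1$, and $\log\mathbf Ee^{\theta S}\le\theta\,\mathbf ES/(1-\theta\eta)$ for $0\le\theta<1/\eta$.*

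**Proof:** We have $S^p\le p!\sum_{j_1\le\dots\le j_p}a_{j_1}\cdots a_{j_p}$. Sum out $j_p,\dots,j_2$ in turn by conditioning. The second claim follows by summing the exponential series. □

**Lemma 2** *Let $X$ be a finite sum of martingale differences, each conditionally of scale $c$, and let $Q$ be the sum of their conditional variances. If $\log\mathbf Ee^{\theta Q}\le\theta\,\mathbf EQ/(1-a^2\theta)$ for $0\le\theta<a^{-2}$, then $X$ has scale $c+3a/2$.*

**Proof:** We may assume $a>0$ and $0<|\theta|<1/(c+3a/2)$. Put $\epsilon=a|\theta|$, $\theta_1=\theta/(1-\epsilon)$ and $\psi=\theta_1^2/(2(1-c|\theta_1|))$. Successive conditioning gives $\mathbf Ee^{\theta_1X-\psi Q}\le1$. Let

$$\theta_2=\frac{(1-\epsilon)\psi}\epsilon=\frac{\theta^2}{2\epsilon(1-\epsilon-c|\theta|)}.$$

Then $a^2\theta_2<1$ and $e^{\theta X}=(e^{\theta_1X-\psi Q})^{1-\epsilon}(e^{\theta_2Q})^\epsilon$. By Hölder's inequality and $\mathbf EQ=\mathrm{Var}X$,

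$$\log\mathbf Ee^{\theta X}\le\frac{\epsilon\theta_2\,\mathbf EQ}{1-a^2\theta_2}=\frac{\theta^2\,\mathrm{Var}X}{2(1-c|\theta|)-3\epsilon}.\qquad\square$$

## 3 Determining the Error of TD Updates

**Theorem 1** *(Exact-Variance Error Bound) For every MDP, schedule, $\alpha$, $n$ and $t$, each coordinate of $\hat V_t-\mathbf E\hat V_t$ has scale $4\omega$. Hence, for $\delta\in(0,1)$ and $L=\log(2N/\delta)$, with probability at least $1-\delta$,*

$$|\hat V_t(s)-V(s)-b_t(s)|\le\sqrt{2C_t(s,s)L}+4\omega L\qquad\text{for all }s.$$

*Moreover, $\mathbf E\Delta_t\le\|b_t\|+\sigma\sqrt{2\log2N}+4\omega\log2N$.*

We begin the proof by writing the error as a martingale. Let $\hat P_u=\hat A_u/\beta_u$ and $\Pi_u=\hat P_t\cdots\hat P_{u+1}$; these are stochastic matrices. Let $\zeta_{u,x,i}=m_u\bar Y_{u,x,i}/n$. Iterating (2) gives

$$\hat V_t-\mathbf E\hat V_t=\sum_{u,x,i}\Pi_u(\cdot,x)\,\zeta_{u,x,i}.\tag{4}$$

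Reveal the trajectories one at a time, taking the phases in the order $t,t-1,\dots,1$. Then $\Pi_u$ is known before phase $u$ is revealed, so (4) is a sum of martingale differences. The sum of their conditional covariance matrices is $R_t$, where $R_0=0$ and

$$R_u=\hat P_uR_{u-1}\hat P_u^\top+J_u,\qquad J_u=\frac{m_u^2}n\,\mathrm{diag}(\varphi_u).\tag{5}$$

By (3), $\mathbf ER_u=m_u^2C_u$, so all entries of $\mathbf ER_u$ lie in $[0,v]$. The next two lemmas control the increments in (4) and the matrix $R_t$.

**Lemma 3** *(One Trajectory) Each $\zeta_{u,x,i}$ has scale $5\omega_0/2$.*

**Proof:** Put $\bar w_j=\sum_{k>j}w_{u,k}$. This sequence is nonincreasing, with $\bar w_0=\alpha$. Telescoping gives

$$Y_u(V+b_{u-1},\tau)=V(s_0)+\sum_{j\ge0}\bar w_j\gamma^jd_j+\sum_{k\ge0}w_{u,k}\gamma^kb_{u-1}(s_k).\tag{6}$$

Given $s_0$, the second sum lies in an interval of length

$$(\beta_u-w_{u,0})\,\mathrm{sp}(b_{u-1})\le\alpha\beta_u\,\mathrm{sp}(b_{u-1})\le\ell:=\alpha\beta_1\cdots\beta_u\,\mathrm{sp}(b_0).$$

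Reveal $\tau$ one transition at a time. The Doob martingale of (6) has increments bounded by $\alpha B+\ell$.

After $j$ transitions, the first sum has conditional variance $\sum_{i\ge0}\bar w_{j+i}^2\gamma^{2(j+i)}(P^i\varphi)(s_j)$. This is at most its variance on a fresh trajectory from $s_j$, and hence at most $(\|\varphi_u\|^{1/2}+\ell/2)^2$. So the conditional variance of (6) never exceeds $a^2$, where $a=\|\varphi_u\|^{1/2}+\ell$.

Apply Lemma 1 with $\eta=a^2$ to the conditional variances of the first $j$ increments, apply Lemma 2, and let $j\to\infty$ by bounded convergence. This shows that $\bar Y_{u,x,i}$ has scale

$$\alpha B+\ell+\tfrac32a\le\tfrac52\big(\|\varphi_u\|^{1/2}+\alpha B+\ell\big).$$

Multiply by $m_u/n$, and note that $m_u\ell/n=\kappa m_0\,\mathrm{sp}(b_0)$. □

Now regard matrices as functions on pairs of states. Consider two walkers whose positions $z_u,z_{u-1},\dots,z_0$ form a Markov chain on pairs. The step from $z_j$ to $z_{j-1}$ has kernel

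$$K_j\big((x,x'),(y,y')\big)=\mathbf E\big[\hat P_j(x,y)\hat P_j(x',y')\big].$$

For TD($k$) with $\alpha=1$, the walkers move independently by $P^k$, except that walkers at the same state share a trajectory with probability $1/n$.

**Lemma 4** *(Two Walkers) Let $R_u=\hat P_uR_{u-1}\hat P_u^\top+J_u$ for arbitrary deterministic matrices $R_0,J_1,J_2,\dots$. Start the walkers at $z_u=z$, and put $S_u=R_0(z_0)+\sum_{j=1}^uJ_j(z_j)$. There is an $M\ge1/(6\kappa)$, depending only on $\alpha$ and $n$, such that for all real $\theta$,*

$$\log\mathbf Ee^{M\theta R_u(z)}\le M\log\mathbf Ee^{\theta S_u}.\tag{7}$$

*In particular, $\mathbf ER_u(z)=\mathbf ES_u$ and $\mathrm{Var}\,R_u(z)\le6\kappa\,\mathrm{Var}\,S_u$.*

**Proof:** Let $g=\max(1,\lfloor n/2\rfloor)\ge n/3$, $\rho=1-(1-\alpha)^2\le2\alpha$, and $M=g/\rho$. We first show that for any function $\psi$ on pairs and any $z=(x,x')$,

$$\mathbf E\exp\big(M(\hat P_u\psi\hat P_u^\top)(z)\big)\le\big(K_ue^\psi(z)\big)^M.\tag{8}$$

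Adding a constant to $\psi$ multiplies both sides equally, so assume $\psi(z)=0$.

Write $\hat P_u=\frac1n\sum_i\hat P^{(i)}$, where $\hat P^{(i)}$ uses the $i$th trajectory from each state. These are i.i.d. stochastic matrices with diagonal entries at least $1-\alpha$. For $n\ge2$ and $i\ne j$, define a probability measure on pairs by

$$\mu^{ij}=\Big(1-\frac1n\Big)\hat P^{(i)}(x,\cdot)\otimes\hat P^{(j)}(x',\cdot)+\frac1n\hat P^{(i)}(x,\cdot)\otimes\hat P^{(i)}(x',\cdot).$$

The average of $\mu^{ij}$ over $i\ne j$ is $\hat P_u(x,\cdot)\otimes\hat P_u(x',\cdot)$. Following Hoeffding [9], we rewrite it as an average, over permutations of $1,\dots,n$, of means of $g$ terms with disjoint index pairs. Those $g$ terms are independent copies of $\mu=\mu^{12}$. For $n=1$, take $\mu=\hat P_u(x,\cdot)\otimes\hat P_u(x',\cdot)$.

In both cases $\mathbf E\mu=K_u(z,\cdot)$. By Jensen's inequality, the left side of (8) is at most $\big(\mathbf E\exp(\rho^{-1}\int\psi\,d\mu)\big)^g$.

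Since $\mu(\{z\})\ge1-\rho$, we can write $\mu=(1-\rho)\delta_z+\rho\mu'$ with $\mu'$ a probability measure. Let $y=\mathbf E\int e^\psi d\mu'$. Jensen's inequality gives $\mathbf E\exp(\rho^{-1}\int\psi\,d\mu)\le y$. Finally,

$$y^g=(y^\rho)^M\le(1-\rho+\rho y)^M=\big(K_ue^\psi(z)\big)^M,$$

which proves (8).

Now let $\psi_u(z)=\log\mathbf E[e^{\theta S_u}\mid z_u=z]$, so that $\psi_u=\theta J_u+\log K_ue^{\psi_{u-1}}$. Inequality (7) is an equality for $u=0$. Suppose it holds for $u-1$ at every pair. Given $\hat P_u$, the quantity $R_u(z)-J_u(z)$ is a convex combination of entries of the independent matrix $R_{u-1}$. Hölder's inequality therefore gives

$$\mathbf E\big[e^{M\theta R_u(z)}\mid\hat P_u\big]\le\exp\big(M\theta J_u(z)+M(\hat P_u\psi_{u-1}\hat P_u^\top)(z)\big).$$

Taking expectations and using (8) proves (7) for $u$. The last two claims follow by expanding (7) at $\theta=0$. □

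**Proof of Theorem 1:** Apply Lemma 4 to (5). From any pair $z$ at any phase $j$, the walkers expect to collect $\mathbf ER_j(z)\le v$ in the remaining phases. So Lemma 1 applies to $S_u$ with $\eta=v$. Combining the two lemmas, for $0\le\theta<1/(6\kappa v)$,

$$\log\mathbf Ee^{\theta R_u(z)}\le\frac{\theta\,\mathbf ER_u(z)}{1-6\kappa v\theta},\qquad\text{and also}\qquad\mathrm{Var}\,R_u(z)\le12\kappa v^2.\tag{9}$$

Apply Lemma 2 to coordinate $s$ of (4), with $Q=R_t(s,s)$ and $a^2=6\kappa v$. By Lemma 3, that coordinate has scale $\frac52\omega_0+\frac32\sqrt{6\kappa v}\le4\omega$. The stated bounds follow from the standard facts in Section 2. □

The factor $\kappa$ in (9) is what makes the bound sharp. Lemma 1 alone would allow the quadratic variation to fluctuate on the scale $v$, and would give only exponential tails.

Theorem 1 is still one-sided, and its union bound ignores correlations between states. The next theorem removes both limitations. Let $W_1$ denote the Wasserstein distance, that is, the largest difference in expectation of a 1-Lipschitz function.

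**Theorem 2** *(Two-Sided Learning Curve) Let $Z_t$ be a centered Gaussian vector with covariance $C_t$, and let $\Lambda=\log(2N/\kappa)$. For every MDP, schedule, $\alpha$, $n$ and $t$,*

$$\Big|\mathbf E\Delta_t-\mathbf E\|b_t+Z_t\|\Big|\le W_1\big(\Delta_t,\|b_t+Z_t\|\big)\lesssim\big((\Lambda\omega v)^{1/3}+\omega\big)\log2N.$$

**Proof:** As the trajectories are revealed, we replace the unrevealed part of the error by a Gaussian with the same conditional covariance. We show that smooth functions of the result have small total drift. The case $v=0$ is trivial, so assume $v>0$.

*Step 1: Normalization.* For a small absolute constant $c_0\le1$ chosen below, put

$$h=\frac{c_0}{(\Lambda\omega v)^{1/3}+\omega},\qquad\epsilon=h\omega,\qquad T=h^2v.$$

Then $\epsilon\le c_0$, $\kappa T\le\epsilon^2$ and $\epsilon T\le c_0^3/\Lambda$. Let $X=h(\hat V_t-V,\,V-\hat V_t)\in\mathbb R^{2N}$, whose largest coordinate is $h\Delta_t$.

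Number the trajectories $l=1,\dots,l_*$ in the order of revelation, and let $\mathbf E_l$ condition on the first $l$. Let $X_l$ and $\Gamma_l$ be the conditional mean and covariance of $X$. Put

$$D_l=X_l-X_{l-1},\qquad\Sigma_l=\mathbf E_{l-1}D_lD_l^\top,\qquad G_l=\Gamma_l-\mathbf E_{l-1}\Gamma_l.$$

Then $\Gamma_l=\Gamma_{l-1}-\Sigma_l+G_l$. The $G_l$ are the Doob increments of $\sum_l\Sigma_l$, whose entries are $\pm h^2R_t(s,s')$.

If trajectory $l$ belongs to phase $u$ and starts at $x$, then (4) gives $D_l=a_l\xi_l$. Here $\xi_l$ is $h$ times that trajectory's $\zeta$, and $a_l=(\Pi_u(\cdot,x),-\Pi_u(\cdot,x))$ is predictable. We claim that

$$\mathbf E\xi_l^2\le\epsilon^2,\qquad\mathbf E|\xi_l|^re^{|\xi_l|/(10\epsilon)}\lesssim\epsilon^{r-2}\,\mathbf E\xi_l^2\quad(r=2,3),\tag{10}$$

$$|G_l(i,j)|\le\epsilon^2\big(|a_l(i)|+|a_l(j)|\big),\tag{11}$$

$$\Gamma_l(i,i)=\mathbf E_l\sum_{l'>l}\Sigma_{l'}(i,i)\le2T,\qquad\mathbf E_l\sum_{l'>l}G_{l'}(i,j)^2\le13\epsilon^2T.\tag{12}$$

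The first part of (10) follows from the definition of $\omega$. By Lemma 3, $\xi_l$ has scale $5\epsilon/2$, so $\mathbf E(\cosh\theta\xi_l-1)\le2\theta^2\mathbf E\xi_l^2$ at $\theta=1/(5\epsilon)$. The second part of (10) follows because $|y|^re^{|y|/2}\lesssim\cosh y-1$.

For the other claims, suppose phase $u$ is being revealed, and write

$$R_t=\sum_{j\ge u}\Pi_jJ_j\Pi_j^\top+\Pi_{u-1}R_{u-1}\Pi_{u-1}^\top.$$

The first sum is already known. The entries of $J_u$ and of $\mathbf ER_{u-1}$ lie in $[0,v]$, which gives the first part of (12).

Given all phases from $u$ to $t$, the $(s,s')$ entry of the last term has variance at most $12\kappa v^2$, by (9). Its conditional mean is $(\Pi_{u-1}(\mathbf ER_{u-1})\Pi_{u-1}^\top)(s,s')$. Replacing one phase-$u$ trajectory from $x$ moves row $x$ of $\hat P_u$ by at most $\kappa$ in total variation. It therefore moves this mean by at most $\kappa v(\Pi_u(s,x)+\Pi_u(s',x))$. This proves (11).

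The squares of these bounds sum to at most $4n\kappa^2v^2\le4\kappa v^2$. By the bounded-differences form of the Efron–Stein inequality [3, Ch. 3], the unrevealed part of phase $u$ contributes variance at most $\kappa v^2$. So the conditional variance of $h^2R_t(s,s')$ is at most $13\kappa T^2\le13\epsilon^2T$, which completes (12).

*Step 2: Test functions.* Let $\Phi(z)=\log\sum_ie^{z_i}$ and $p_i=\partial_i\Phi$, so that $p(z)$ is a probability vector. A partition of $\{1,\dots,r\}$ defines a law on $r$-tuples of indices: assign to each block an independent index drawn from $p(z)$. Let $\mu_r^z$ be the sum of these laws over all partitions. Call a smooth function $f$ *$K$-regular* if

$$|\partial_{i_1}\cdots\partial_{i_r}f(z)|\le K\mu_r^z(i_1,\dots,i_r)\qquad\text{for all }z\text{ and }1\le r\le4.$$

We have $\partial_jp_i=p_i(\mathbf 1[i=j]-p_j)$. Thus each differentiation either attaches the new index to an existing block or creates a new block. This gives three facts.

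- (a) If the first four derivatives of $g:\mathbb R\to\mathbb R$ are $O(1)$, then $g\circ\Phi$ is $O(1)$-regular.
- (b) The function $\sum_{i,j}Q(i,j)p_ip_j$ is $O(\max_{i,j}|Q(i,j)|)$-regular.
- (c) The absolute values of all first and second partial derivatives of $p_ip_j$ sum to $O(p_ip_j)$.

*Step 3: One increment.* Write $[f]_l$ for the mean of $f$ under the Gaussian law $\mathcal N(X_l,\Gamma_l)$. Define the predictable quantities

$$q_l(i,j)=\epsilon\Sigma_l(i,i)+\epsilon^{-1}\mathbf E_{l-1}\big[G_l(i,j)^2+G_l(i,i)^2\big],\qquad I_l=\sum_{i,j}q_l(i,j)\,[p_ip_j]_{l-1}.$$

We claim that every $K$-regular $f$, which may depend on the first $l-1$ trajectories, satisfies

$$\big|\mathbf E_{l-1}[f]_l-[f]_{l-1}\big|\lesssim KI_l.\tag{13}$$

Drop the index $l$ from $D,G,\Sigma,\xi$. From the mean and covariance $(X_{l-1},\mathbf E_{l-1}\Gamma_l)$, draw line segments to $(X_l,\Gamma_l)$ and to $(X_{l-1},\Gamma_{l-1})$. All covariances on these segments are positive semidefinite. By Gaussian integration by parts, differentiating a Gaussian mean along the two segments applies to the integrand the operators

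$$D\cdot\nabla+\tfrac12G:\nabla^2\qquad\text{and}\qquad\tfrac12\Sigma:\nabla^2,$$

respectively, where $G:\nabla^2=\sum_{i,j}G_{ij}\partial_i\partial_j$. The entries of $G$ and $\Sigma$ are $O(\epsilon^2)$, and $\|D\|\le|\xi|$. By (c) and Gronwall's inequality, the Gaussian mean of $p_ip_j$ anywhere on either segment is therefore

$$\lesssim e^{c_1|\xi|}\,[p_ip_j]_{l-1}\tag{14}$$

for an absolute constant $c_1$.

Expand $[f]_l$ and $[f]_{l-1}$ by Taylor's formula about the common base point. On the first segment, expand the term $(D\cdot\nabla)^2f$ one step further. Under $\mathbf E_{l-1}$, the terms linear in $D$ and $G$ vanish, and $\frac12(D\cdot\nabla)^2f$ cancels against $\frac12\Sigma:\nabla^2f$. What remains are integrals along the segments, with bounded weights, of the Gaussian means of

$$(D\cdot\nabla)^3f,\quad(D\cdot\nabla)^2(G:\nabla^2)f,\quad(D\cdot\nabla)(G:\nabla^2)f,\quad(G:\nabla^2)^2f,\quad(\Sigma:\nabla^2)^2f.$$

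Under each partition law, any two indices are either identical or independent, and each has law $p$. By regularity and the arithmetic-geometric mean inequality, each of the five expressions is pointwise, in absolute value,

$$\lesssim K\sum_{i,j}p_ip_j\Big(|D_i|^3+\epsilon D_i^2+\epsilon\Sigma_{ii}+\epsilon^{-1}(G_{ij}^2+G_{ii}^2)\Big).$$

Now use (14) and take $\mathbf E_{l-1}$, with $c_0\le1/(10c_1)$. The terms in $D$ and $\Sigma$ are handled by (10). For the terms in $G$, the factor $e^{c_1|\xi|}$ is bounded when $|\xi|\le1$. When $|\xi|>1$, (11) gives $G_{ij}^2\le2\epsilon^4(D_i^2+D_j^2)$, and (10) applies again. Since $[p_ip_j]_{l-1}$ is symmetric in $i$ and $j$, this proves (13).

*Step 4: Summing the increments.* The weights in $I_l$ are random and change with $l$, so bounds on the individual sums $Q_l=\sum_{l'\le l}q_{l'}$ do not immediately control $\sum_lI_l$. We resolve this by applying (13) to the weights themselves.

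Fix $\eta>0$, and let $\vartheta$ be the largest $l\in\{0,\dots,l_*\}$ with $\max_{i,j}Q_l(i,j)\le\eta$. Since $Q_l$ is predictable and nondecreasing, $\vartheta$ is a stopping time. Put $f_l=\sum_{i,j}Q_l(i,j)p_ip_j$ and $U_l=[f_l]_l$. Then

$$U_l-U_{l-1}=I_l+\big([f_l]_l-[f_l]_{l-1}\big).$$

On $\{l\le\vartheta\}$, fact (b) and (13) give $\mathbf E_{l-1}(U_l-U_{l-1})\ge(1-O(\eta))I_l$. Choose the absolute constant $\eta\le1/2$ so that this is at least $I_l/2$. Since $U_0=0$ and $U_\vartheta\le\eta$,

$$\mathbf E\sum_{l\le\vartheta}I_l\le1.\tag{15}$$

By (12), the conditional expected remainder of each sum $Q_{l_*}(i,j)$ is always at most $28\epsilon T\le28c_0^3/\Lambda$. Apply Lemma 1 with $\theta=\Lambda/(56c_0^3)$, followed by Markov's inequality and a union bound. For small enough $c_0$,

$$\Pr(\vartheta<l_*)\le e(2N)^2\exp\Big(-\frac{\eta\Lambda}{56c_0^3}\Big)\le\frac{e\kappa^3}{2N}.\tag{16}$$

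*Step 5: Conclusion.* Let $g_0$ be 1-Lipschitz, let $g$ be its convolution with the standard normal density, and let $f=g\circ\Phi$. By (a), (13) and (15), we have $|\mathbf E[f]_\vartheta-[f]_0|\lesssim1$.

If $\vartheta=l_*$, then $[f]_\vartheta=f(X)$. Otherwise, both $[f]_\vartheta$ and $\mathbf E_\vartheta f(X)$ are within $\sqrt{\mathrm{tr}\,\Gamma_\vartheta}\le\sqrt{4NT}\le\sqrt{4N/\kappa}$ of $f(X_\vartheta)$, because $f$ is 1-Lipschitz. By (16), it follows that $|\mathbf Ef(X)-[f]_0|\lesssim1$.

Finally, $|f(z)-g_0(\max_iz_i)|\le1+\log2N$. Hence

$$\big|\mathbf Eg_0(h\Delta_t)-\mathbf Eg_0(h\|b_t+Z_t\|)\big|\lesssim\log2N.$$

Take the supremum over $g_0$ and divide by $h$. □

For a fixed $k$ or $\lambda$, the two theorems take a simple form.

**Corollary 3** *(Fixed Backups) Suppose the weights do not depend on the phase, and $t\ge1/\alpha$. Let $\sigma_+=\sigma+\sqrt\kappa\,(B+m_0\,\mathrm{sp}(b_0))$. Then $\sqrt v\lesssim\sigma_+$ and $\omega\lesssim\sqrt\kappa\,\sigma_+$. Consequently, with probability at least $1-\delta$,*

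$$\Delta_t\le\|b_t\|+\sigma\sqrt{2L}+O\big(\sqrt\kappa\,\sigma_+L\big),$$

*and*

$$\mathbf E\Delta_t=\mathbf E\|b_t+Z_t\|+O\big(\kappa^{1/6}\sigma_+\Lambda^{1/3}\log2N\big).$$

**Proof:** We first compare with the run started at $\hat V_0=V$ on the same trajectories. This comparison holds for any schedule. After multiplication by $m_u$, the two runs differ at phase $u$ by $m_0\hat P_u\cdots\hat P_1b_0$. Lemma 4, with $J_j=0$ and $R_0(x,x')=b_0(x)$, shows that each coordinate of this difference has standard deviation $O(\sqrt\kappa\,m_0\,\mathrm{sp}(b_0))$. By (6), the two values of $m_u\sqrt{\varphi_u(x)}/n$ differ by at most $\kappa m_0\,\mathrm{sp}(b_0)$. It therefore suffices to treat $b_0=0$.

In that case $\varphi_u=\varphi_1$ for all $u$, the $\hat A_u$ are i.i.d., and

$$C_u(x,x)=\frac1n\sum_{j=0}^{u-1}\sum_y\mathbf E\big[(\hat A_1\cdots\hat A_j)(x,y)^2\big]\,\varphi_1(y).$$

This is nondecreasing in $u$, so $v=\sigma^2$. Keeping only $y=x$ gives

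$$\sigma^2\ge\frac{\varphi_1(x)}n\sum_{j=0}^{t-1}(1-\alpha)^{2j}\ge\frac{\varphi_1(x)}{3\alpha n}.\tag{17}$$

Thus $\sqrt{\varphi_1(x)}/n\le\sqrt{3\kappa}\,\sigma$, which bounds $\omega$. □

To interpret the corollary, note that $\mathbf E\|b_t+Z_t\|\ge\sigma\sqrt{2/\pi}$. The Gaussian formula therefore has relative error $o(1)$ as soon as

$$n/\alpha\gg(\sigma_+/\sigma)^6\,\Lambda^8.$$

When $b_0$ is constant, (17) and $\varphi_1\ge\alpha^2\varphi$ give $\sigma_+/\sigma\le1+B\sqrt{3/\|\varphi\|}$. For general $b_0$, the same holds up to a constant once $m_0\,\mathrm{sp}(b_0)$ is below a small multiple of $\|\varphi\|^{1/2}$. The threshold thus depends only on $\log N$ and on the ratio of the range of a one-step TD error to its largest standard deviation. Some dependence on that ratio is necessary, since even a sample mean of rare events is far from Gaussian.

Theorem 1 also contains a bound of the form (1), without the $\log k$ and without a union bound over phases.

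**Corollary 4** *(Worst Case) For every schedule, if $\kappa L\le1$, then with probability at least $1-\delta$,*

$$\Delta_t\le m_0\Delta_0+O\big((H+m_0\Delta_0)\sqrt{\kappa L}\big).$$

**Proof:** By the comparison in the last proof and $B\le2H$, it suffices to show that $v\le2\kappa H^2$ and $\varphi_u\le\alpha^2H^2$ when $b_0=0$. The variance of the full return is $(I-\gamma^2P)^{-1}\varphi\le H^2$. Hence $\varphi_u=\sum_j\bar w_j^2\gamma^{2j}P^j\varphi\le\alpha^2H^2$, and

$$g:=(I-\gamma P)^{-1}\varphi=\big[I+\gamma(1-\gamma)P(I-\gamma P)^{-1}\big](I-\gamma^2P)^{-1}\varphi\le2H^2.$$

Also $\varphi_u\le\alpha\sum_j\bar w_j\gamma^jP^j\varphi=\alpha(I-A_u)g$. Entries of products of the $\hat A_j$ lie in $[0,1]$, and so dominate their squares. Iterating (3) and telescoping gives

$$\mathrm{diag}\,C_u\le\frac1n\sum_{j\le u}A_u\cdots A_{j+1}\varphi_j\le\kappa(I-A_u\cdots A_1)g\le2\kappa H^2.\qquad\square$$

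## 4 Some Consequences for the Trade-off

Two-sided bounds let us compare algorithms by their true errors. In this section $\alpha=1$, $n\ge2$ and $\gamma\ge1/2$. Rewards are independent fair signs unless stated otherwise, so $V=0$ and $B=1$. The initial estimate is the constant $\Delta_0$. We write $\nu_k=(1-\gamma^{2k})/(1-\gamma^2)\asymp\min(k,H)$.

**The sharp trade-off.** Let every transition go to a uniformly random state, and let phase $u$ use TD($k_u$). Recurrence (3) gives $C_u=a_uI+a_u'\mathbf 1\mathbf 1^\top$, where $a_0=a_0'=0$ and

$$a_u=\frac{\nu_{k_u}+\gamma^{2k_u}(1-1/N)\,a_{u-1}}n,\qquad a_u'=\gamma^{2k_u}\Big(a_{u-1}'+\frac{a_{u-1}}N\Big).$$

Suppose $N\to\infty$, with $N\ge H$ and $n/\log^5N\to\infty$. For constant $k_u=k$, we get $a_t=(1+O(1/n))\nu_k/n$ and $a_t'\le2/n$. So $Z_t$ consists of $N$ independent Gaussians of variance $a_t$, plus a common shift of standard deviation $O(n^{-1/2})$. Also $\sigma_+\lesssim\sqrt{\nu_k/n}$. Corollary 3 gives, uniformly in $\gamma$, $k$, $t$ and $\Delta_0$,

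$$\mathbf E\Delta_t=\gamma^{kt}\Delta_0+(1+o(1))\sqrt{\frac{1-\gamma^{2k}}{1-\gamma^2}\cdot\frac{2\log N}n}.\tag{18}$$

For $k\le H$, the asymptote grows as $\sqrt k$, rather than as the $\sqrt{\log k}$ suggested by (1). Up to logarithms, (1) overestimates it by a factor $H/\sqrt k$. Even a Gaussian bound based on the Monte Carlo variance of [14] would overestimate it by $\sqrt{H/k}$.

**Schedules beat every fixed $k$.** In the same setting, let $\Delta_0=1$, $n\ge H\log N$ and $2\le t\le H$. As in [10], we compare algorithms that use the same number of trajectories. For a fixed $k\le H/t$, the bias is at least $\gamma^H\ge1/4$. For larger $k$, we have $\nu_k\gtrsim H/t$. So by (18), every fixed $k$ has

$$\mathbf E\Delta_t\gtrsim\sqrt{\frac Ht\cdot\frac{\log N}n}.$$

Now choose $k_1$ with $\gamma^{k_1}\le1/n$, and $k_u=1$ afterward. Then $a_1\le H/n$, $a_u\le2/n$ for $u\ge2$, and $a_u'\le3/n$ for $u\le t$. Hence $\sigma^2\lesssim1/n$ and $\omega\lesssim\sqrt H/n$, and Theorem 1 gives $\mathbf E\Delta_t\lesssim\sqrt{(\log N)/n}$. This decreasing schedule beats the best fixed $k$ by a factor of order at least $\sqrt{H/t}$.

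**Longer backups can have a much lower asymptote.** Let $H=k^2$ with $k\ge2$, and let $\Delta_0=0$ and $n\ge\log H$. Arrange $k$ layers in a ring. One layer is a single hub, and each other layer has $k$ states. Each transition goes to a uniformly random state of the next layer.

Under TD($k$), the hub always bootstraps from itself. Its estimate is a weighted sum of independent signs, with variance tending to $1/(n(1-\gamma^2))$. By Khintchine's inequality [8], $\liminf_t\mathbf E\Delta_t\gtrsim\sqrt{H/n}$.

Under TD($k+1$), the two walkers of Lemma 4 advance one layer per phase. Start them at $(s,s)$, let $\chi_j$ be the probability that they coincide after $j$ steps, and put $\theta=\gamma^{2(k+1)}$. Then

$$C_t(s,s)=\frac{\nu_{k+1}}n\sum_{j<t}\theta^j\chi_j.$$

They are at the hub once every $k$ steps. At every other step $j\ge1$, we have $\chi_j\le\chi_{j-1}/n+1/k$. Therefore

$$\frac12\sum_{j\ge0}\theta^j\chi_j\le1+\frac1{k(1-\theta)}+\frac1{1-\theta^k}\lesssim1.$$

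So $\sigma^2\lesssim\sqrt H/n$. Theorem 1 and Corollary 3 give $\mathbf E\Delta_t\lesssim H^{1/4}\sqrt{(\log H)/n}$ for every $t$. Increasing $k$ by one reduces the asymptotic error by a factor of order at least $H^{1/4}/\sqrt{\log H}$. The monotonicity predicted by (1) thus fails for the true error. This does not conflict with the variance comparison in [14], which compares $k$ with its multiples.

**The linearized covariance is not enough.** Let $H$ be an integer, $k=1$ and $\Delta_0=0$. A hub pays reward 0 and moves to one of $H^2$ leaves at random. Each leaf pays a fair sign and returns to the hub. Two walkers from the hub coincide at each odd step with probability $1/n+(1-1/n)H^{-2}$. The limiting variance at the hub is therefore

$$\frac{\gamma^2}{n(1-\gamma^4)}\Big(\frac1n+\frac{1-1/n}{H^2}\Big)\gtrsim\frac H{n^2}.$$

Linearization makes the walkers independent, and gives variance $O(1/n)$ at every state. It thus predicts an error of $O(\sqrt{(\log H)/n})$. But for $n\gg\log^8H$ and large $t$, Corollary 3 gives $\mathbf E\Delta_t\gtrsim\sqrt H/n$. The linearized prediction has the wrong order throughout $\log^8H\ll n\ll H/\log H$, a range in which our formula has relative error $o(1)$.

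## 5 Conclusion

The learning curve of phased TD is $\mathbf E\|b_t+Z_t\|$, where the bias and covariance obey explicit linear recurrences, up to a remainder with no factor of the horizon. This holds for each MDP and each mixture or schedule of backups. The proofs require independent synchronous trajectories, a constant learning rate and a schedule fixed in advance. We do not claim that the exponent $1/6$ or the logarithmic factors in the Gaussian remainder are optimal.
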